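# On the suboptimality of constant gains in structured $\mathcal H_2$ control of positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the control input of a positive system acts on the main diagonal of the dynamic matrix, the $\mathcal H_2$-optimal constant input can be found by convex optimization. We determine how much better the same input can do if it depends on the full state and obeys the same compact convex constraint. Every state is forced by unit white noise, and the cost is the long-run mean-square state. Open-loop schedules bring no improvement. For weighted undirected consensus networks with $n$ nodes and nonnegative leader gains, the largest possible improvement from feedback is a factor $\Theta(n^{1/3})$. For weighted directed networks with nonnegative gains, it lies between $n^{1-o(1)}$ and $15n$. Both lower bounds are achieved with at most one leader at a time. For general positive systems the improvement is unbounded, even with two states.

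## I. INTRODUCTION

Positive systems with diagonal control form one of the few classes for which structured optimal control is tractable. Building on [1], [2], Dhingra, Colombino, and Jovanović [3], [4] proved that the squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm are convex in a constant diagonal gain. The best constant drug doses or leader weights can therefore be computed under any convex constraint. Time-varying inputs are named in [3] as a direction for further work.

The closest result in that direction is [5], where constant inputs are shown to be optimal among time-varying ones for an $\mathcal H_\infty$-type criterion. For the variance criterion, the convex relaxation in [6] bounds the performance of every fixed set of leaders. Leaders for changing topologies are selected in [7], and Markov-switching graphs are analyzed in [8]. In [9], the leader is changed online to improve tracking. For a single noisy integrator with impulsive control, state-triggered resets are shown in [10] to beat periodic ones by a factor of three, and [11] studies a networked version of that comparison. We know of no earlier bound on the gap between constant and state-dependent diagonal gains in the $\mathcal H_2$ problem.

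In this paper, we show that this gap grows polynomially with the size of a network, and we find the exponents. Table I collects the results. The upper bounds hold for all causal policies, including randomized ones with memory. The examples use feedback to rectify noise: a node that is damped more strongly on one side of the origin acquires a nonzero mean, and it then pulls the rest of the network in a chosen direction.

| Class of systems | Largest ratio of constant to feedback cost | Propositions |
|---|---|---|
| Networks without edges | between $3n/(n+2)$ and $3$ | 6 |
| Weighted undirected networks | $\Theta(n^{1/3})$ | 5, 9 |
| Weighted directed networks | between $n^{1-o(1)}$ and $15n$ | 7, 10 |
| Positive systems with two states | unbounded | 11 |

TABLE I: Benefit of state feedback for $B=C=I$ and a compact convex input set. Gains are nonnegative in the first three rows.

Section II states the problem and treats open-loop schedules. Section III proves the upper bounds, Section IV constructs the examples, and Section V lists what remains open.

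*Notation.* We write $\|\cdot\|$, $\|\cdot\|_\infty$, and $\|\cdot\|_F$ for the Euclidean, maximum, and Frobenius norms. The coordinate vectors are $e_i$ and their sum is $\mathbf 1$. Inequalities between vectors, and powers such as $x^2$, are entrywise. The symbols $\succ$ and $\succeq$ refer to the semidefinite order.

## II. PROBLEM FORMULATION

### A. Background material

A matrix is *Metzler* if its off-diagonal entries are nonnegative. A matrix $L$ is a *Laplacian* if $-L$ is Metzler and $L\mathbf 1=0$. Its network is *undirected* if $L=L^T$, in which case $L\succeq0$.

Let $A\in\mathbb R^{n\times n}$ be Metzler and let $K(u)$ be diagonal and linear in $u$. For a constant $u$, the squared $\mathcal H_2$ norm with $B=C=I$ is
$$J_2(u):=\int_0^\infty\|e^{(A+K(u))t}\|_F^2\,dt .$$
It is finite exactly when $A+K(u)$ is Hurwitz.

*Lemma 1 ([1]–[3]):* For an integrable input $\nu$ on $[0,s]$, the transition matrix of $\dot x=(A+K(\nu(t)))x$ over $[0,s]$ is nonnegative. Its squared Frobenius norm $\Psi_s(\nu)$ is a continuous convex function of $\nu\in L^1$. In particular, $J_2$ is convex.

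*Proof:* Expand the transition matrix in powers of the off-diagonal part of $A$. Each entry is a sum of integrals, with nonnegative weights, of exponentials of affine functions of $\nu$. It is therefore nonnegative and convex, and so is its square. Continuity follows from Gronwall's inequality. ■

### B. Constant and state-dependent inputs

We consider
$$dx=(A+K(u(t)))\,x\,dt+dW,\qquad u(t)\in\mathcal U,\tag{1}$$
where $W$ is a standard Brownian motion in $\mathbb R^n$ and $\mathcal U$ is nonempty, compact, and convex.

*Definition 1:* A *policy* consists of a filtered probability space carrying $W$, an initial state with finite moments of all orders, and a progressively measurable $\mathcal U$-valued input. With the notation
$$\langle Y\rangle_T:=\frac1T\int_0^T\mathbf E\,Y(t)\,dt,$$
its *cost* is $\mathcal J:=\limsup_{T\to\infty}\langle\|x\|^2\rangle_T$.

A constant input $u$ has cost $J_2(u)$. Every Borel feedback law with values in $\mathcal U$ gives a policy, because an equation with additive nondegenerate noise and a Borel drift of linear growth has a weak solution [12, Section 5.3.B].

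Since $u$ is bounded, all moments of $x$ are bounded on finite intervals. Let $f\in C^2$ have polynomially bounded derivatives. Itô's formula gives
$$\langle\mathcal Lf\rangle_T=\frac{\mathbf Ef(x(T))-\mathbf Ef(x(0))}{T},\qquad \mathcal Lf:=\nabla f^T(A+K(u))x+\tfrac12\Delta f.\tag{2}$$

Time variation alone does not help. This is the $\mathcal H_2$ counterpart of the result in [5].

*Proposition 2:* Let $u(t)$ be deterministic, and let $\bar u$ be a limit point of $\langle u\rangle_T$ as $T\to\infty$. Then $J_2(\bar u)\le\mathcal J$.

*Proof:* For $s<T$, let $\nu_{T,s}$ be the average over $t\in[0,T-s]$ of the input segments $u(t+\cdot)$ on $[0,s]$. The Itô isometry, Lemma 1, and Jensen's inequality give
$$\langle\|x\|^2\rangle_T\ge\frac1T\int_0^T\!\!\int_0^{T-s}\Psi_s(u(t+\cdot))\,dt\,ds\ge\int_0^T\Big(1-\frac sT\Big)\Psi_s(\nu_{T,s})\,ds .$$
For fixed $s$, we have $\nu_{T,s}=\langle u\rangle_T+O(1/T)$ uniformly on $[0,s]$. The claim follows from Fatou's lemma. ■

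### C. Applications

*1) Leader selection:* For a Laplacian $L$ and $\mathcal U\subset\mathbb R^n_+$, system (1) becomes
$$dx=-(L+\operatorname{diag}(u(t)))\,x\,dt+dW.\tag{3}$$
Our network examples use the budget set
$$\mathcal U_\kappa:=\{u\ge0:\ \mathbf 1^Tu\le\kappa\}.$$
A policy has *at most one leader* if it takes values in $\{0,\kappa e_1,\dots,\kappa e_n\}$.

*2) Combination drug therapy:* In the model used in [3], the matrix $A$ contains mutation and replication rates and $K(u)$ describes the effect of the doses $u$. A mutant that no drug affects corresponds to a zero diagonal entry of $K$.

In both applications, the white noise lets the state take either sign, and our feedback laws use these signs. The results concern the $\mathcal H_2$ criterion and are not statements about nonnegative populations.

## III. LIMITS ON THE BENEFIT OF FEEDBACK

### A. Undirected networks

Throughout this subsection, $L=L^T$ and $\mathcal U\subset\mathbb R^n_+$. Fix a policy for (3) with finite cost, a number $J>\mathcal J$, and a sequence of horizons $T\to\infty$ along which $\langle u\rangle_T\to\bar u$. We write $\langle\cdot\rangle$ for limits along this sequence, passing to a subsequence when needed. Set
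$$z:=\langle x^2\rangle,\qquad \chi:=\sum_i\langle u_ix_i^4\rangle,\qquad M:=L+\operatorname{diag}(\bar u).$$
Note that $z\ge0$ and $\mathbf 1^Tz\le J$.

The force $u_ix_i$ produced by a given gain is largest when $|x_i|$ is large. The first lemma limits how much a policy can exploit this.

*Lemma 3:* We have $3z^TLz+4\chi\le6J$.

*Proof:* For $f(x)=\sum_ix_i^4$,
$$\mathcal Lf=-4(x^3)^TLx-4\sum_iu_ix_i^4+6\|x\|^2 .$$
We use the elementary Stroock–Varopoulos inequality
$$(a^3-b^3)(a-b)\ge\tfrac34(a^2-b^2)^2,$$
whose two sides differ by $(a-b)^4/4$. Summing it over the weighted edges yields $4(x^3)^TLx\ge3(x^2)^TLx^2$. Since $f\ge0$, identity (2) gives
$$3\langle(x^2)^TLx^2\rangle_T+4\sum_i\langle u_ix_i^4\rangle_T\le6\langle\|x\|^2\rangle_T+O(1/T).$$
Apply Jensen's inequality to the first term and pass to the limit. ■

The next lemma bounds a smoothed count of the small eigenvalues of $M$.

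*Lemma 4:* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$. For every $\mu>0$,
$$r:=\sum_{k=1}^n\Big(\frac{\mu}{\mu+\lambda_k}\Big)^2\quad\text{satisfies}\quad r^{4/3}\le25\,n^{1/3}\mu J .$$

*Proof:* Let
$$P:=\mu(\mu I+M)^{-1}=\mu\int_0^\infty e^{-\mu t}e^{-Mt}\,dt .$$
This matrix is symmetric and entrywise nonnegative, with $0\prec P\preceq I$ and $PM=\mu(I-P)$. Put $\omega_j:=\|Pe_j\|\in(0,1]$, so that $\|\omega\|^2=r\le n$.

*Step 1: a test function.* Let $\sigma^2:=J/r$ and $\varphi(y):=(2\sigma^2+y^2)^{1/2}$. Define
$$f(x):=\sum_j\omega_j^2\,\varphi(y_j),\qquad y_j:=(Px)_j/\omega_j .$$
Then $\nabla f=Pg$, where $g_j=\omega_j\varphi'(y_j)$ satisfies $|g_j|\le\omega_j$. Also,
$$\tfrac12\Delta f=\sum_j\omega_j^2\,\sigma^2(2\sigma^2+y_j^2)^{-3/2}.$$
Each summand is convex and decreasing in $y_j^2$, and $\sum_j\omega_j^2\langle y_j^2\rangle=\langle\|Px\|^2\rangle\le r\sigma^2$. Jensen's inequality, with weights $\omega_j^2/r$, gives
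$$\tfrac12\langle\Delta f\rangle\ge\frac{r}{\sqrt{27}\,\sigma}=\frac{r^{3/2}}{\sqrt{27J}} .$$

The function $f$ is Lipschitz. Since $L+\operatorname{diag}(u)\succeq0$, we have $\mathbf E\|x(T)\|^2\le\mathbf E\|x(0)\|^2+nT$. Hence $\langle\mathcal Lf\rangle=0$ by (2), that is,
$$\tfrac12\langle\Delta f\rangle=\langle g^TPMx\rangle+\langle (Pg)^T\operatorname{diag}(u-\bar u)\,x\rangle .$$
Let $v:=P\omega$. Nonnegativity of $P$ implies $|(Pg)_i|\le v_i$. Since the spectral norm of $PM$ is at most $\mu$, the Cauchy–Schwarz inequality yields
$$\frac{r^{3/2}}{\sqrt{27J}}\le\mu\sqrt{rJ}+(2\bar u^Tv)^{1/2}\Big(\sum_iv_i\langle(u_i+\bar u_i)x_i^2\rangle\Big)^{1/2}.\tag{4}$$

*Step 2: the two factors in (4).* We have
$$Mv=\mu(\omega-v)\le\mu\omega,\qquad v^TMv=\mu\,\omega^TP(I-P)\omega\le\mu r/4 .$$
Because $\mathbf 1^TL=0$,
$$\bar u^Tv=\mathbf 1^TMv\le\mu\sqrt{nr}.\tag{5}$$
For the second factor, we use $z\ge0$ and $\omega\le\mathbf 1$ to obtain
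$$\sum_iv_i\bar u_iz_i=z^TMv-z^TLv\le\mu J+(v^TLv)^{1/2}(z^TLz)^{1/2}.$$
Moreover,
$$\sum_iv_i\langle u_ix_i^2\rangle\le\Big(\sum_i\bar u_iv_i^2\Big)^{1/2}\chi^{1/2}.$$
Add these two bounds and apply Cauchy–Schwarz once more. Lemma 3 gives $z^TLz+\chi\le2J$, and therefore
$$\sum_iv_i\langle(u_i+\bar u_i)x_i^2\rangle\le\mu J+(v^TMv)^{1/2}(2J)^{1/2}\le\mu J+\sqrt{\mu rJ/2}.\tag{6}$$

*Step 3: conclusion.* Put $\tau:=\mu J/r$. Substituting (5) and (6) into (4) and multiplying by $\sqrt J/r^{3/2}$ gives
$$\frac1{\sqrt{27}}\le\tau+\Big[2\tau^{3/2}\sqrt{n/r}\,\big(\sqrt\tau+2^{-1/2}\big)\Big]^{1/2}.$$
If $\tau\le(r/n)^{1/3}/25$, the right side is at most $1/25+\sqrt{2/125}<0.17$. The left side exceeds $0.19$. Thus $\tau>(r/n)^{1/3}/25$, which proves the lemma. ■

*Proposition 5:* Let $L$ be a symmetric Laplacian and let $\mathcal U\subset\mathbb R^n_+$ be compact and convex. For any policy for (3) with finite cost $\mathcal J$, every limit point $\bar u$ of $\langle u\rangle_T$ belongs to $\mathcal U$ and satisfies
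$$J_2(\bar u)\le320\,n^{1/3}\,\mathcal J .$$

*Proof:* The set $\mathcal U$ is closed and convex, so $\bar u\in\mathcal U$. If $\lambda_1=0$, then $r\ge1$ for all $\mu$, which contradicts Lemma 4 for small $\mu$. Thus $M\succ0$.

For $\mu=\lambda_k$ we have $r\ge k/4$, so
$$1/\lambda_k\le25\cdot4^{4/3}\,n^{1/3}Jk^{-4/3}\le160\,n^{1/3}Jk^{-4/3}.$$
Now use $J_2(\bar u)=\frac12\sum_k1/\lambda_k$ and $\sum_kk^{-4/3}\le4$, and let $J\downarrow\mathcal J$. ■

*Remark 1:* The constant gain in Proposition 5 is the average of the gains that the policy applies. By Jensen's inequality, any continuous convex regularizer is no larger at $\bar u$ than its long-run average under the policy. The guarantee thus requires no additional control effort, as measured by the quadratic and $\ell_1$ penalties of [3].

Without edges, Lemma 3 alone gives the asymptotically sharp constant. It is the same constant as in the sampling problem of [10].

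*Proposition 6:* Let $L=0$ and let $\mathcal U\subset\mathbb R^n_+$ be compact and convex. Every policy for (3) satisfies $\min_{\mathcal U}J_2\le3\mathcal J$. For $\mathcal U=\mathcal U_\kappa$ with $\kappa>0$, some policy satisfies $\min_{\mathcal U}J_2=\frac{3n}{n+2}\mathcal J$.

*Proof:* If $\mathcal J<\infty$, we can choose the horizons so that $\mathbf E\|x(T)\|^2$ stays bounded. Then (2) with $f=x_i^2$ gives $\langle u_ix_i^2\rangle=1/2$. Hence $\bar u_i\langle u_ix_i^4\rangle\ge1/4$, and
$$J_2(\bar u)=\sum_i\frac1{2\bar u_i}\le2\chi\le3J .$$
Letting $J\downarrow\mathcal J$ proves the first claim.

For the second claim, give the whole budget to a node with the largest $|x_i|$. The closed loop is the Langevin diffusion with convex potential $\kappa\|x\|_\infty^2/2$. Start it from its invariant density, which is proportional to $\exp(-\kappa\|x\|_\infty^2)$. Then $\mathbf E\|x\|_\infty^2=n/(2\kappa)$. Given the largest coordinate, the other coordinates are uniform on $[-\|x\|_\infty,\|x\|_\infty]$. Thus
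$$\mathcal J=\Big(1+\frac{n-1}3\Big)\frac n{2\kappa},$$
whereas $\min_{\mathcal U_\kappa}J_2=n^2/(2\kappa)$. ■

### B. Directed networks

Lemma 3 relies on the symmetry of $L$. For directed networks, we instead weight the average of the gains by the size of the state.

*Proposition 7:* Let $L$ be any Laplacian and let $\mathcal U\subset\mathbb R^n_+$ be compact and convex. For any policy for (3) with finite cost $\mathcal J$, there is a constant $\tilde u\in\mathcal U$ with
$$J_2(\tilde u)\le\tfrac{9\pi}2\,n\,\mathcal J\le15\,n\,\mathcal J .$$

*Proof:* Let $R(t):=\|x(t)\|_\infty$. Fix $T>s>0$ and define
$$a:=\langle R\rangle_T>0,\qquad \tilde u_T:=\langle Ru\rangle_T/a\in\mathcal U,\qquad M:=L+\operatorname{diag}(\tilde u_T).$$
For $0\le t\le T-s$, variation of constants gives
$$x(t+s)=e^{-Ms}x(t)+\int_0^se^{-M\sigma}\big[\operatorname{diag}(\tilde u_T-u)\,x\big](t+s-\sigma)\,d\sigma+G(t).$$
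Here $G(t)$ is a Wiener integral. Its $i$th entry is a centered Gaussian variable with variance
$$V_i(s,\tilde u_T):=\int_0^s\|e_i^Te^{-M\sigma}\|^2d\sigma,$$
so $\mathbf E|G_i(t)|=\sqrt{2V_i/\pi}$.

The matrix $e^{-M\sigma}$ is nonnegative, and the absolute value of the bracket is at most $R(\tilde u_T+u)$ entrywise. We have $\langle R(\tilde u_T+u)\rangle_T=2a\tilde u_T$. Put $y:=e^{-Ms}\mathbf 1\ge0$. Since $M\mathbf 1=\tilde u_T$,
$$\int_0^se^{-M\sigma}\tilde u_T\,d\sigma=\mathbf 1-y .$$
Solve for $G_i(t)$, take expected absolute values, integrate over $t\in[0,T-s]$, and divide by $T$. This gives
$$\Big(1-\frac sT\Big)\sqrt{\frac{2V_i(s,\tilde u_T)}\pi}\le a+ay_i+2a(1-y_i)\le3\,\langle\|x\|^2\rangle_T^{1/2}.$$
Let $\tilde u$ be a limit point of $\tilde u_T$ as $T\to\infty$. By continuity, $V_i(s,\tilde u)\le\frac{9\pi}2\mathcal J$ for every $s$ and $i$. Sum over $i$ and let $s\to\infty$. ■

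## IV. EXAMPLES

We now show that neither exponent in Section III can be lowered. All three examples reduce to one auxiliary system.

### A. Steering a chain of integrators with rectified noise

Let $S\in\mathbb R^{p\times p}$ be the shift matrix, with $Se_i=e_{i+1}$ for $i<p$ and $Se_p=0$. Consider
$$\begin{aligned}d\eta_j&=(\beta\alpha_1-\gamma_j\eta_j)\,dt+dB_j,\qquad j=1,\dots,N,\\ d\alpha&=\delta\,(S\alpha+\bar\eta\,e_1-\varepsilon\alpha)\,dt+\sqrt\delta\,\operatorname{diag}(\sigma)\,dB_0 .\end{aligned}\tag{7}$$
Here $\alpha\in\mathbb R^p$, $\bar\eta$ is the mean of the $\eta_j$, and $B_0,\dots,B_N$ are independent standard Brownian motions. The parameters satisfy $\delta\in(0,1]$, $\varepsilon\in[0,1]$, and $\sigma\in(0,1]^p$. The only control is the vector $\gamma$ of damping rates.

*Lemma 8:* There are an absolute constant $\varepsilon_0>0$ and constants $C_p$, depending only on $p$, with the following property. Suppose that either

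(i) $\beta=0$, or

(ii) $p=1$ and $\delta\le\beta=\varepsilon\le\varepsilon_0$.

Let $\mathcal G\subset\mathbb R^N$ be a finite set whose convex hull contains $[1,3]^N$. Then there is a Borel feedback $\gamma(\alpha,\eta)\in\mathcal G$ under which (7), started at the origin, satisfies
$$\limsup_{T\to\infty}\big\langle\|\alpha\|^2+\|\eta\|^2/N\big\rangle_T\le C_p .$$

The bound is uniform as $\varepsilon\to0$. The proof combines Korobov's controllability function [13] with the perturbed Lyapunov function method [14]. The idea of rectifying noise by feedback is familiar from Brownian ratchets [15].

*Proof:* The positive constants $c$ and $C$ below depend only on $p$ and may change from line to line.

*Step 1: a bounded control for the chain.* Let $H:=\operatorname{diag}(1,\dots,p)$ and $w(t):=e^{-St}e_1$, so that $w_i(t)=(-t)^{i-1}/(i-1)!$. The matrices
$$X:=\int_0^1(1-t)\,ww^Tdt,\qquad Y:=\int_0^1ww^Tdt$$
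are positive definite. Since $\dot w=-Sw$ and $t\dot w=(H-I)w$, integration by parts gives
$$SX+XS^T=e_1e_1^T-Y,\qquad HX+XH=Y.\tag{8}$$

For $\alpha\ne0$ and $\theta>0$, put $\zeta:=\theta^{-H}\alpha$ and $y:=X^{-1}\zeta$. By (8), the derivative of $\zeta^Ty$ with respect to $\theta$ is $-y^TYy/\theta<0$. As $\theta$ increases, $\zeta^Ty$ falls from $\infty$ to $0$. For a fixed $\rho>0$, the equation $\zeta^Ty=\rho$ therefore defines a smooth function $\theta(\alpha)$, with
$$\nabla\theta=\frac{2\,\theta^{I-H}y}{y^TYy}.$$
The vector $y$ lies on the ellipsoid $y^TXy=\rho$. Define $k(\alpha):=-y_1/2$ and choose $\rho$ so that $|k|\le1/9$. Set $\theta(0)=k(0)=0$.

We have $\theta^{I-H}(S\alpha+ke_1)=SXy+ke_1$. Hence (8) gives, for $\alpha\ne0$,
$$\nabla\theta^T(S\alpha+ke_1)=-1,\qquad \nabla\theta^T\alpha=\frac{2\rho\,\theta}{y^TYy}\ge c\,\theta.\tag{9}$$

Say that a function, smooth away from the origin, has *degree* $d$ if $f(s^H\alpha)=s^df(\alpha)$ for all $s>0$. Such a function is bounded in absolute value by a constant times $\theta^d$. Differentiation in $\alpha_i$ lowers the degree by $i$, and multiplication by $\alpha_i$ raises it by $i$. The functions $\theta$ and $k$ have degrees $1$ and $0$. Let
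$$q:=2p+2,\qquad F:=\theta^q,\qquad b:=\partial F/\partial\alpha_1 .$$
The functions $F$, $b$, and $bk$ have degree greater than $2p$. They and their derivatives up to order two thus tend to zero at the origin, so they are $C^2$ on $\mathbb R^p$.

*Step 2: emulating this control by damping.* For a scalar $\eta$, let $h(\eta):=\log(1+\eta^2)$. Then $|h'|\le1$ and $|h|\le|\eta|$. The function
$$a(\eta):=\frac{\eta(3+\eta^2)}{(1+\eta^2)^2}+\frac{4\eta}{1+\eta^2}$$
satisfies $\eta a=1-h''/2+2\eta h'$ and $|a|\le7/2$. Define
$$\psi:=\frac\eta2+k\,h(\eta),\qquad \gamma^\star:=2-\frac{k\,a(\eta)}{\psi'},$$
where primes denote derivatives in $\eta$. Since $|k|\le1/9$, we have $\psi'\in[7/18,11/18]$ and $\gamma^\star\in[1,3]$. Substitution gives
$$-\gamma^\star\eta\,\psi'+\tfrac12\psi''=k-\eta.\tag{10}$$
Write $\psi_j$ and $\gamma_j^\star$ for these functions evaluated at $\eta_j$.

*Step 3: a Lyapunov function.* Let $Q:=2q$ in case (i) and $Q:=q=4$ in case (ii). Define
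$$\xi:=\Big(\frac1N\sum_j\eta_j^Q\Big)^{1/Q},\qquad V:=F+\frac\delta N\sum_jb\,\psi_j+\delta\,\xi^Q .$$
The generator of (7) is $\mathcal L=\delta\mathcal L_0+\sum_j\mathcal L_j$, where
$$\mathcal L_0=(S\alpha+\bar\eta e_1-\varepsilon\alpha)^T\nabla_\alpha+\tfrac12\sum_i\sigma_i^2\partial_{\alpha_i}^2,\qquad \mathcal L_j=(\beta\alpha_1-\gamma_j\eta_j)\partial_{\eta_j}+\tfrac12\partial_{\eta_j}^2 .$$
We take $\gamma=\gamma^\star$ and split $\mathcal LV/\delta$ into three parts.

The first part is $\mathcal L_0F+\frac1N\sum_j\mathcal L_j(b\psi_j)$. By (10), the terms containing $b\bar\eta$ cancel, and it equals
$$\nabla F^T(S\alpha+ke_1)-\varepsilon\nabla F^T\alpha+\frac{\beta\alpha_1b}N\sum_j\psi_j'+\tfrac12\sum_i\sigma_i^2\partial_{\alpha_i}^2F .$$
The term with $\beta$ vanishes in case (i). In case (ii), it is at most $\frac{11}{18}\varepsilon\nabla F^T\alpha$. By (9), the first part is at most
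$$-q\theta^{q-1}-c\varepsilon\theta^q+C(1+\theta^{q-2}).$$

The second part is $\frac\delta N\sum_j\mathcal L_0(b\psi_j)$. We have $b\psi_j=b\eta_j/2+(bk)h(\eta_j)$, and both $b$ and $bk$ have degree $q-1$. Count degrees and use $\frac1N\sum_j|\eta_j|\le\xi$. This bounds the second part by
$$C\delta\big[(1+\theta^{q-2})(\xi+\xi^2)+\varepsilon\theta^{q-1}\xi\big].$$

The third part is $\frac1N\sum_j\mathcal L_j\eta_j^Q$. Since $\gamma_j^\star\ge1$ and $Q$ is even, it is at most
$$-Q\xi^Q+C\beta\theta\xi^{Q-1}+C\xi^{Q-2}.$$

Add the three parts. Absorb the lower powers of $\theta$ alone, and of $\xi$ alone, into the leading terms. This gives
$$\frac{\mathcal LV}\delta\le C-2\theta^{q-1}-2\xi^Q-c\varepsilon\theta^q+C\big[\delta\theta^{q-2}\xi^2+\varepsilon\theta^{q-1}\xi+\beta\theta\xi^{Q-1}\big].\tag{11}$$
We bound the last term of (11) by Young's inequality, keeping the same $c$ as in (11).

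- In case (i), it is at most $\theta^{q-1}+c\varepsilon\theta^q+C(\xi^{2q-2}+\xi^q)$. The terms in $\xi$ are at most $\xi^Q+C$.
- In case (ii), it is at most $C\varepsilon(\theta^2\xi^2+\theta^3\xi+\theta\xi^3)$, and hence at most $c\varepsilon\theta^4+C\varepsilon\xi^4$. The term in $\xi$ is at most $\xi^Q$ if $\varepsilon_0$ is small.

In both cases,
$$\mathcal LV\le\delta\,(C-\theta^{q-1}-\xi^Q).\tag{12}$$

The function $V$ is bounded below. Indeed, its middle term has absolute value at most
$$C\delta\theta^{q-1}\xi\le\theta^q+C\delta^q\xi^q .$$
In case (i), $C\delta^q\xi^q\le\delta\xi^Q+C$. In case (ii), $C\delta^q\xi^q\le\delta\xi^Q$ if $\varepsilon_0$ is small.

*Step 4: a feedback with values in $\mathcal G$.* At each state, $\mathcal LV$ is affine in $\gamma$, and $\gamma^\star$ lies in the convex hull of $\mathcal G$. Order $\mathcal G$ and let $\gamma(\alpha,\eta)$ be its first element that minimizes $\mathcal LV$. This feedback is Borel and also satisfies (12).

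Since $V$ is bounded below, Itô's formula and (12) give $\limsup_T\langle\theta^{q-1}+\xi^Q\rangle_T\le C$. Finally, $|\alpha_i|\le C\theta^i$ implies $\|\alpha\|^2\le C(1+\theta^{q-1})$, and $\|\eta\|^2/N\le1+\xi^Q$. ■

### B. An undirected network

*Proposition 9:* There is $c>0$ such that, for all sufficiently large $n$, the following holds for some connected weighted undirected network with $n$ nodes and some budget $\kappa$. A state feedback with at most one leader has finite cost $\mathcal J$, and
$$J_2(u)\ge c\,n^{1/3}\mathcal J\qquad\text{for all }u\in\mathcal U_\kappa .$$

*Proof:* Let $N:=\lfloor(n/2)^{1/3}\rfloor$ and $m:=n-N$. Then $N^3\le m\le n\le16N^3$. The network has a *core*, which is a complete graph on $m$ nodes with unit weights, and $N$ *satellites*. Each satellite is joined to each core node by an edge of weight $1/m$. Set $\kappa:=2N$.

For $u\in\mathcal U_\kappa$, the Rayleigh quotient at $\mathbf 1$ shows that $L+\operatorname{diag}(u)$ has an eigenvalue no larger than $\kappa/n$. Hence
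$$J_2(u)\ge\frac n{4N}\ge\frac{N^2}2 .$$

The feedback acts only on satellites. Let $\eta_j$ be their states and let $\bar x$ be the mean of the core. Then
$$d\eta_j=(\bar x-(1+u_j)\eta_j)\,dt+dB_j,\qquad d\bar x=\frac Nm(\bar\eta-\bar x)\,dt+\frac1{\sqrt m}\,dB_0 .$$
With $\alpha:=N\bar x$, this is (7) for
$$p=1,\qquad \sigma=1,\qquad \beta=\varepsilon=\frac1N,\qquad \delta=\frac{N^2}m\le\varepsilon,\qquad \gamma_j=1+u_j .$$
For large $n$, case (ii) of Lemma 8 applies with $\mathcal G=\mathbf 1+\{0,\kappa e_1,\dots,\kappa e_N\}$. The resulting feedback has at most one leader.

The deviation of the core from its mean is an independent $(m-1)$-dimensional Ornstein–Uhlenbeck process with rate $m+N/m$. It contributes at most $1/2$ to the cost. The rest of $\|x\|^2$ is
$$\|\eta\|^2+m\bar x^2\le16N\big(\alpha^2+\|\eta\|^2/N\big).$$
Thus $\mathcal J\le16C_1N+1/2$. The ratio $J_2(u)/\mathcal J$ is therefore at least a constant times $N$, and $N\ge(n/16)^{1/3}$. ■

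*Remark 2:* The minimum of $J_2$ over $\mathcal U_\kappa$ is the convex relaxation of the problem of choosing one leader of weight $\kappa$, as in [4], [6]. Proposition 9 shows that a single state-dependent leader can beat this relaxation by a factor of order $n^{1/3}$. By Proposition 5, no undirected network allows a larger order.

### C. A directed network

*Proposition 10:* For every integer $p\ge1$ there is $c_p>0$ such that, for all sufficiently large $n$, the following holds for some weighted directed network with $n$ nodes and the budget $\kappa=3$. A state feedback with at most one leader has finite cost $\mathcal J$, and
$$J_2(u)\ge c_p\,n^{1-1/(2p)}\mathcal J\qquad\text{for all }u\in\mathcal U_3 .$$

*Proof:* Let $s:=\lfloor(n/2)^{1/(2p)}\rfloor\ge2$ and $\varepsilon:=1/s$. Divide the nodes into layers $0,\dots,p$. Layer $i<p$ has $m_i:=s^{2i}$ nodes, and layer $p$ has the remaining $m_p$ nodes. Then
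$$s^{2p}\le m_p\le n\le2(2s)^{2p}.$$
The single node of layer $0$, the *root*, follows no other node. For $i\ge1$, layer $i$ is a complete graph with unit weights. Each of its nodes also follows each node of layer $i-1$ with weight $\varepsilon/m_{i-1}$.

If $u$ takes a common value $\nu_i$ on each layer $i$, the layer means obey
$$d\bar x_i=\big(\varepsilon\bar x_{i-1}-(\varepsilon+\nu_i)\bar x_i\big)\,dt+m_i^{-1/2}\,d\bar W_i,\qquad i=1,\dots,p,\tag{13}$$
where the $\bar W_i$ are independent standard Brownian motions.

*Constant gains.* The function $J_2$ is convex and invariant under permutations within layers. It therefore suffices to consider gains that are constant on each layer. The budget gives $\nu_i\le3/m_i\le3\varepsilon$ for $i\ge1$. By (13), the impulse response from the noise of layer $1$ to $\bar x_p$ is at least
$$m_1^{-1/2}\,\frac{(\varepsilon t)^{p-1}}{(p-1)!}\,e^{-4\varepsilon t}.$$
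The integral of its square is at least $c'_p\,s/m_1$, where $c'_p>0$ depends only on $p$. Since $\|x\|^2\ge m_p\bar x_p^2$ and $m_p/m_1\ge s^{2p-2}$,
$$J_2(u)\ge c'_p\,s^{2p-1}.$$

*Feedback.* Apply gain only at the root. Let $\eta$ be its state and $\gamma$ its gain, and put $\alpha_i:=s^i\bar x_i$. The root equation and (13) become (7) with
$$N=\delta=1,\qquad \beta=0,\qquad \sigma_i=s^im_i^{-1/2}\le1 .$$
Apply case (i) of Lemma 8 with $\mathcal G=\{0,3\}$. The deviations from the layer means contribute at most $p/2$ to the cost. The rest of $\|x\|^2$ is
$$\eta^2+\sum_{i=1}^pm_is^{-2i}\alpha_i^2\le2^{2p+1}(\eta^2+\|\alpha\|^2).$$
Thus $\mathcal J\le2^{2p+1}C_p+p/2$, independently of $n$. The claim follows from $2s\ge(n/2)^{1/(2p)}$. ■

Since $p$ is arbitrary, the exponent $1$ in Proposition 7 is optimal.

### D. One drug and one resistant mutant

For Metzler matrices that do not come from a Laplacian, there is no bound in terms of the dimension.

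*Proposition 11:* For $\varepsilon\in[0,1]$, let
$$A=\begin{bmatrix}-1&0\\1&-\varepsilon\end{bmatrix},\qquad K(u)=\begin{bmatrix}-u&0\\0&0\end{bmatrix},\qquad \mathcal U=[0,2].$$
Every constant or deterministic input for (1) has cost at least $1/(2\varepsilon)$, which is infinite for $\varepsilon=0$. A state feedback with values in $\{0,2\}$ has cost at most the absolute constant $C_1$.

*Proof:* The $(2,2)$ entry of $e^{(A+K(u))t}$ is $e^{-\varepsilon t}$, so $J_2(u)\ge1/(2\varepsilon)$. Proposition 2 extends this bound to deterministic inputs. The system is (7) with $p=N=\delta=\sigma=1$, $\beta=0$, and $\gamma=1+u$. Apply Lemma 8 with $\mathcal G=\{1,3\}$. ■

## V. CONCLUDING REMARKS

For $B=C=I$ and a compact convex input set, the convex $\mathcal H_2$ design of [3] is optimal among open-loop schedules but can be far from optimal among causal policies. With nonnegative gains, the worst-case loss is of order $n^{1/3}$ for undirected networks and $n^{1-o(1)}$ for directed ones. For general positive systems it can be infinite.

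Our bounds for directed networks differ by a factor $n^{o(1)}$, and we do not know whether the loss can be linear in $n$. The network examples use edge weights of very different sizes, and their feedback laws use global state information and may switch arbitrarily fast. The sharp exponents for unweighted graphs, for local measurements, and under a minimum dwell time remain open.
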